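# Experimentation Traps without a Confounding Action

Claude

*Autonomous unpublished manuscript*

**Abstract**

A monopolist observes noisy prices in continuous time. Demand switches among $N\ge 3$ linear curves, with every transition occurring at a positive rate proportional to $\Lambda$. For two curves, Keller and Rady found that optimal experimentation can trap the monopolist in part of the action space. They concluded that with more curves this requires a common intersection point. We show that it does not. For every $N$ there is an open set of curves and transition rates, with no common intersection, on which a sufficiently impatient monopolist is trapped for all $\Lambda\in(0,1]$.

For curves in general position, the long-run loss as $\Lambda\to0$ changes abruptly at the smallest of the two-curve critical discount rates. It is of order $\Lambda\log(1/\Lambda)$ below that rate, and at least of order $\sqrt\Lambda$ at or above it. For generic curves and high discount rates, the loss stays bounded away from zero if and only if some two curves cross between their monopoly quantities.

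**Keywords:** Bayesian Learning, Incomplete Learning, Hidden Markov Chains, Invariant Manifolds

**JEL classification:** D83, C61, D42

## Introduction

An agent who learns from the consequences of his own actions may stop learning before he knows what to do. When the environment keeps changing, one might expect such mistakes to be corrected eventually. Keller and Rady (1997), henceforth KR, showed that they need not be. Their monopolist faces two demand curves that cross at a *confounding quantity*, where the price is uninformative. If he is impatient, he ends up on one side of that quantity forever, although demand continues to switch.

KR regarded this trap as special. Their concluding section states that with three or more curves it can arise only if all the curves pass through one point, so that it is not generic. This raises two questions. Can the monopolist be trapped when every quantity is informative? And with arbitrarily many curves, what determines whether he keeps up with a slowly changing market?

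We obtain three results for KR's model with $N\ge3$ linear curves and positive transition rates.

First, we locate the critical discount rate. Call two curves *confounded* if they cross strictly between their monopoly quantities. Each such pair has a critical discount rate in KR's model without switching; let $r^*$ be the smallest of these. For curves in general position and $r<r^*$, the long-run loss has order $\Lambda\log(1/\Lambda)$, the best order that any strategy can achieve. For $r\ge r^*$ it is at least of order $\sqrt\Lambda$ (Theorem 4.1).

Second, under one further generic condition and at high discount rates, a single confounded pair keeps the loss bounded away from zero as $\Lambda\to0$ (Theorem 4.2). The remaining curves may be arbitrarily numerous and far from the crossing point.

Third, permanent confinement is itself robust. At high discount rates, the trap created by a common intersection survives every small perturbation of the curves, provided that switching pushes beliefs across its boundary in one direction. On an open set of models it is present for all $\Lambda\in(0,1]$ at once (Theorem 5.1).

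The reason for the third result is that a barrier to beliefs does not require the price to be uninformative. It is enough that the news moves beliefs *along* the barrier. When the common intersection is broken, the hyperplane of beliefs at which nothing is learnt bends into a surface with this property.

The study of incomplete learning about a fixed state goes back to Rothschild (1974), McLennan (1984), Easley and Kiefer (1988) and Aghion, Bolton, Harris and Jullien (1991). Loertscher and McLennan (2012) allow several states but retain an action that is uninformative about all of them. Kaji, Kandori and Yamamoto (2026) prove generic incomplete learning under optimal policies in a Gaussian regression. Their parameter is fixed, so their agent is never dislodged by a change of state. Our Lemma 3.1 shares with their work the device of converting a small loss of value into a small distance between actions.

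For changing environments, the closest papers are KR and Rustichini and Wolinsky (1995). The latter find pricing errors that survive rare switching in a two-armed bandit. Both models contain an uninformative action. The order $\Lambda\log(1/\Lambda)$ is familiar from filtering without control (Khasminskii and Zeitouni, 1996).

Our second and third results need a smooth optimal policy for a degenerate Bellman equation in $N-1$ dimensions. We obtain it by Kato's (1984) method for locally coercive equations, with an energy estimate of the kind used by Oleinik and Radkevič (1973). The same argument produces the barrier, following the approach to invariant surfaces of Sacker (1965) and Moser (1966). The persistence of the barrier is an instance of normal hyperbolicity (Fenichel, 1971).

Sections 1 and 2 describe the model and the beliefs, and Section 3 studies the Bellman equation. Section 4 treats slow switching, Section 5 constructs the trap, and Section 6 concludes. The longer estimates are in the appendices.

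## 1 The Model

In state $k\in\{1,\dots,N\}$, with $N\geq3$, the expected price at quantity $q$ is
$$p_k(q)=\alpha_k-\beta_kq,\qquad \alpha_k,\beta_k>0 .$$
Expected profit $R_k(q)=qp_k(q)$ is maximised at the *monopoly quantity* $q_k^m=\alpha_k/(2\beta_k)$. The feasible quantities form a compact interval $Q\subset[0,\infty)$ with every $q^m_k$ in its interior.

The state $k_t$ is a Markov chain with generator $\Lambda G$, where $0<\Lambda\le1$ and $G_{kl}>0$ for $k\ne l$. Its invariant distribution is $\tilde\pi$. We use $\Lambda=0$ as a benchmark. The monopolist observes only the cumulative price
$$dP_t=p_{k_t}(q_t)\,dt+dZ_t,$$
where $Z$ is a Wiener process independent of the state. For given curves, a noise level $\sigma$ would amount to multiplying $\Lambda$ and the discount rate by $\sigma^2$.

A strategy $\mathbf q$ is a $Q$-valued predictable functional of the price path. Its law is defined by a change of measure from a reference probability under which $P$ is a Wiener process; see Confortola and Fuhrman (2026, Section 3). Given a prior $\pi$ in the simplex $\Delta$ and a discount rate $r>0$, the pay-off and value are
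$$U_\Lambda(\pi,\mathbf q)=\mathbb E\int_0^\infty re^{-rt}R_{k_t}(q_t)\,dt,\qquad u_\Lambda(\pi)=\sup_{\mathbf q}U_\Lambda(\pi,\mathbf q).$$

We do not assume that the supremum is attained. A strategy is *$\Lambda$-optimal at $\pi$* if its pay-off is at least $u_\Lambda(\pi)-\Lambda$. It is *nearly optimal* if, almost surely at every integer date, its continuation is $\Lambda$-optimal at the current posterior.

Nearly optimal strategies exist. Pay-offs are linear in $\pi$ and uniformly bounded, so some finite set of strategies comes within $(1-e^{-r})\Lambda$ of the value at every belief. It suffices to choose afresh from this set at each integer date. Every optimal strategy is nearly optimal, since otherwise switching to a member of this set would improve it.

Let $\pi(t)$ be the posterior. The expected flow loss relative to full information is
$$\ell_t=\sum_k\pi_k(t)\,\beta_k\,(q_t-q_k^m)^2 .$$
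We write $\underline L$ and $\overline L$ for the lower and upper limits of $T^{-1}\mathbb E\int_0^T\ell_t\,dt$ as $T\to\infty$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $\Lambda$, the prior or the strategy. In Sections 3.2 and 5 they do not depend on $r$ either. Distances between beliefs are measured in the $\ell^1$ norm, and $e_k$ denotes a vertex of $\Delta$.

## 2 Beliefs

For $f\in\mathbb R^N$, let $\Gamma f$ be the vector with components $\pi_k(f_k-\pi\cdot f)$. By Liptser and Shiryayev (1977, Chapter 9),
$$d\pi=\Lambda\,\pi G\,dt+S(\pi,q_t)\,dW_t,\qquad S(\pi,q)=\Gamma\alpha-q\,\Gamma\beta, \tag{1}$$
where $W$ is a Wiener process. However large $N$ is, the noise is one-dimensional. The myopic policy is $q^m(\pi)=\pi\cdot\alpha/(2\pi\cdot\beta)$.

We can also write $\pi=\varphi/|\varphi|$, where
$$d\varphi_k=\Lambda(\varphi G)_k\,dt+\varphi_kp_k(q_t)\,dP_t,\qquad \varphi(0)=\pi(0).$$
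Here $|\varphi(t)|$ is the density of the price history under the model relative to the reference probability. Let $\mathbb E^0$ denote expectation under the latter.

Let $\varphi$ start from $\pi$, and let $\varphi'$ correspond to the same strategy, prior $\pi'$ and no switching. Variation of constants and $\mathbb E^0|\varphi(t)|=1$ give
$$\mathbb E^0|\varphi(t)-\varphi'(t)|\le|\pi-\pi'|+C\Lambda t. \tag{2}$$
Consequently
$$|U_\Lambda(\pi,\mathbf q)-U_0(\pi',\mathbf q)|\le C\,(|\pi-\pi'|+\Lambda), \tag{3}$$
and the values obey the same bound.

Put $D_k=p_k(q_t)-\pi(t)\cdot p(q_t)$, and let $\mathcal E_k$ be the stochastic exponential of $\int D_k\,dW$. Since $D_k$ is bounded, each positive or negative moment of $\mathcal E_k$ is uniformly bounded on bounded time intervals. Variation of constants in (1) yields
$$\pi_k(t)\ge e^{-Ct}\pi_k(0)\,\mathcal E_k(t),\qquad \pi_k(1)\le\pi_k(0)\,\mathcal E_k(1)+\Lambda Y_k, \tag{4}$$
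where each moment of $Y_k\geq0$ is uniformly bounded.

We measure the monopolist's doubt by $d(\pi)=1-\max_k\pi_k$. If the monopoly quantities are distinct, then $\ell_t\ge c\,d(\pi(t))$, and every strategy that is $\Lambda$-optimal at $\pi$ satisfies
$$c\,d(\pi)\le\mathbb E\int_0^1\ell_t\,dt\le C\,(d(\pi)+\Lambda). \tag{5}$$
For the lower bound, let $i,j$ be the two initially most likely states. Then $\pi_i\pi_j\ge d(\pi)/N^2$ and $d(\pi(t))\ge\pi_i(t)\pi_j(t)$, so (4) applies. For the upper bound, compare with producing $q_i^m$ forever.

**Lemma 2.1** *Let $S(\bar\pi,\bar q)=0$ and put $\bar D_k=p_k(\bar q)-\bar\pi\cdot p(\bar q)$. Consider a sequence of problems and strategies along which $\Lambda\to0$, $\pi(0)\to\bar\pi$ and $\mathbb E\int_0^1|q_t-\bar q|\,dt\to0$. Then, for any real exponents $\nu_k$,*
$$\mathbb E\prod_k\mathcal E_k(1)^{\nu_k}\to\exp\Big\{\tfrac12\Big(\sum_k\nu_k\bar D_k\Big)^2-\tfrac12\sum_k\nu_k\bar D_k^2\Big\}.$$

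PROOF: We have $|S(\pi,q)|\le C(|\pi-\bar\pi|+|q-\bar q|)$, so Gronwall's inequality gives $\sup_{t\le1}\mathbb E|\pi(t)-\bar\pi|^2\to0$. Hence $\mathbb E\int_0^1(D_k-\bar D_k)^2dt\to0$, and $\log\mathcal E_k(1)-(\bar D_kW_1-\bar D_k^2/2)\to0$ in probability. The moment bounds give uniform integrability. ∎

## 3 The Bellman Equation

The Bellman equation is
$$u=\max_{q\in Q}\Big\{\pi\cdot R(q)+\frac1r\Big(\Lambda\,Du\cdot\pi G+\tfrac12D^2u\,[S(\pi,q),S(\pi,q)]\Big)\Big\}. \tag{6}$$
We study it first on an edge of the simplex, and then on the whole simplex for large $r$.

### 3.1 Confounded Pairs

Suppose that curves 1 and 2 are confounded: they meet at a point $(\hat q,\hat p)$ with $\hat q$ strictly between $q_1^m$ and $q_2^m$. Identify $x\in[0,1]$ with the belief $(1-x,x,0,\dots,0)$. There is a unique $\hat x\in(0,1)$ with $q^m(\hat x)=\hat q$. We denote this belief by $b$.

Let $\beta(x)$ be the expected slope, $m(x)$ the myopic optimum pay-off, $\hat m=\hat p\hat q$, and $v(x)$ the value without switching. We use the following results of KR, numbered as in their July 1997 version.

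* **(KR1)** There is $r_{12}\in(0,\infty)$ such that $v(\hat x)=\hat m$ if and only if $r\ge r_{12}$ (Corollary 4.2).
* **(KR2)** Let $r\ge r_{12}$. Then $v$ is convex and continuously differentiable, and $v\ge m$ with equality at $0,\hat x,1$. Away from these points it solves the Bellman equation classically, with
$$\frac{(\beta_2-\beta_1)^2x^2(1-x)^2}{2r}\,v''=\beta\,\frac{v-m}{v-\hat m}.$$
The ratio $(v-\hat m)/(m-\hat m)$ is bounded, and the maximiser
$$q^\circ=\hat q+\frac{v-\hat m}{m-\hat m}\,(q^m-\hat q)$$
extends to a Lipschitz optimal policy (Theorem 4.1(i), Proposition 4.5 and its proof).

Let $r\ge r_{12}$. The maximand in the Bellman equation is then a quadratic in $q$ with leading coefficient $-\beta(m-\hat m)/(v-\hat m)\le-c$. Since $v'$ is locally Lipschitz on $(0,1)$, Itô's formula applies, with the convention $v''(\hat x)=0$. For any strategy, with two-state posterior $x_t$, it gives
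$$v(x)-U_0(x,\mathbf q)\ge c\,\mathbb E\int_0^\infty re^{-rt}\,(q_t-q^\circ(x_t))^2\,dt. \tag{7}$$

The optimal two-state belief process solves
$$dX=X(1-X)(\beta_1-\beta_2)\,(q^\circ(X)-\hat q)\,dW.$$
Its coefficient is Lipschitz and vanishes exactly at $0,\hat x,1$. Hence $X$ never crosses $\hat x$, the process $|X-\hat x|$ is a martingale, and $X$ converges to one of these three points.

Near this edge, good strategies in the full problem must imitate $q^\circ$. Write $y=\sum_{l\ge3}\pi_l$.

**Lemma 3.1** *Let $r\ge r_{12}$, let $\mathbf q$ be $\Lambda$-optimal at $\pi$, and start $X$ at $\pi_2$. For every $T$ and every Lipschitz function $g$ on $\Delta$,*
$$|\mathbb Eg(\pi(T))-\mathbb Eg(X_T)|\le C_{g,T}\sqrt{y+\Lambda}.$$
*Moreover, $\mathbb E\int_0^1|q_t-\hat q|\,dt\le C\big(|\pi_2-\hat x|+\sqrt{y+\Lambda}\big)$.*

PROOF: Use $\mathbf q$ in the problem without switching from the prior $\pi'=(1-\pi_2,\pi_2,0,\dots,0)$. Write $\mathbb E'$ for the expectation and $x_t$ for the posterior in that problem. As $|\pi-\pi'|=2y$, (3) and (7) give
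$$\mathbb E'\int_0^T(q_t-q^\circ(x_t))^2dt\le C_T(y+\Lambda).$$
Drive $X$ by the innovation process of $x_t$. Gronwall's inequality gives $\mathbb E'(x_t-X_t)^2\le C_T(y+\Lambda)$ for $t\le T$. Together with $\mathbb E'|X_t-\hat x|=|\pi_2-\hat x|$, this proves both claims in the auxiliary problem.

The map $\varphi\mapsto|\varphi|\,g(\varphi/|\varphi|)$ is Lipschitz on the positive orthant. By (2), returning to the original problem therefore changes the expectations by at most a constant times $y+\Lambda$. ∎

### 3.2 High Discount Rates

**Proposition 3.1** *For every integer $j\geq2$ there are $r_0$ and $C$ such that, for $r\ge r_0$ and $0\le\Lambda\le1$, the value function $u$ extends to a fixed neighbourhood of $\Delta$ in its affine hull with $\|u\|_{C^{j+2}}\le C$. The optimal strategy is unique up to null sets and follows the policy*
$$q^*(\pi)=\frac{\pi\cdot\alpha-r^{-1}D^2u[\Gamma\alpha,\Gamma\beta]}{2\pi\cdot\beta-r^{-1}D^2u[\Gamma\beta,\Gamma\beta]},\qquad\|q^*-q^m\|_{C^j}\le C/r. \tag{8}$$
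*The constants are locally uniform in $(\alpha,\beta,G)$.*

PROOF: Modify $\pi\cdot\alpha$, $\pi\cdot\beta$, $\pi G$, $\Gamma\alpha$ and $\Gamma\beta$ outside a neighbourhood of $\Delta$ so that they become smooth and periodic, with $\pi\cdot\beta$ positive. Put $\eta=1/r$ and $m=(\pi\cdot\alpha)^2/(4\pi\cdot\beta)$. Maximise in (6) over all real $q$.

For $D^2u$ in a bounded set and $\eta$ small, the maximand is strictly concave and its maximiser is given by (8). The maximum is smooth in $(\pi,Du,D^2u,\eta)$ and equals $m$ at $\eta=0$. With $u=m+w$, the equation therefore reads
$$w=\eta F(\pi,Dw,D^2w),$$
where the derivatives of $F$ are bounded uniformly in $\Lambda$ and small $\eta$. By the envelope theorem, the derivative of $F$ in its matrix argument is $\frac12SS^\top$, evaluated at the maximiser.

Lemma A.1 gives a solution with $\|w\|_{C^{j+2}}\le1$, and the bound on $q^*-q^m$ follows. Since $q^m$ is a weighted average of the $q_k^m$, the policy $q^*$ is feasible on $\Delta$ for large $r$. Being Lipschitz, it defines a strategy through the filtering equation.

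Finally, Itô's formula shows that $u(\pi)-U_\Lambda(\pi,\mathbf q)$ is the expected discounted integral of a positive multiple of $(q_t-q^*(\pi(t)))^2$. So $u$ is the value function, and $q^*$ is uniquely optimal. ∎

## 4 Tracking Regimes

Throughout this section we make the following assumption, which holds on an open set of curves of full measure.

**Assumption (General Position)** *The slopes are distinct, and so are the monopoly quantities. No three curves have a common point. No two curves meet at any of the quantities $q_1^m,\dots,q_N^m$.*

In particular, no quantity is uninformative about all states. Define
$$r^*=\min\{r_{ij}:\ i\text{ and }j\text{ are confounded}\},$$
with $r^*=\infty$ if no pair is confounded.

### 4.1 The Critical Discount Rate

**Theorem 4.1** *Fix curves in general position, $G$ and $r>0$. There are constants $c,C>0$ such that the following holds for all sufficiently small $\Lambda$, all priors and all nearly optimal strategies.*

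*(i) If $r<r^*$, then $c\,\Lambda\log(1/\Lambda)\le\underline L\le\overline L\le C\,\Lambda\log(1/\Lambda)$. The lower bound holds for every strategy.*

*(ii) If $r\ge r^*$, then $\underline L\ge c\sqrt\Lambda$.*

PROOF OF (i): The informativeness of the current price is measured by
$$I=\sum_k\pi_kD_k^2=\sum_{k<l}\pi_k\pi_l\,(p_k(q_t)-p_l(q_t))^2\le C\,d(\pi).$$
The bounded function $\sum_k(\pi_k+\Lambda)\log(\pi_k+\Lambda)$ has drift $J-K$, where
$$J=\frac12\sum_k\frac{\pi_k^2D_k^2}{\pi_k+\Lambda},\qquad K=-\Lambda\sum_k(\pi G)_k\log(\pi_k+\Lambda).$$
So the time average of $\mathbb E(J-K)$ tends to zero. For $\Lambda\le1/2$,
$$\frac I2-C\Lambda\le J\le\frac I2,\qquad c\Lambda\log\frac1{d(\pi)+\Lambda}-C\Lambda\le K\le C\Lambda\log\frac1\Lambda. \tag{9}$$
For the lower bound on $K$, keep the flow from the most likely state into any other state. Each remaining term is at least $-C\Lambda$.

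Let $\bar d$ be a limit point of the time averages of $\mathbb E\,d(\pi(t))$. By (9) and Jensen's inequality,
$$C\bar d\ge c\Lambda\log\frac1{\bar d+\Lambda}-C\Lambda .$$
Considering the cases $\bar d\le\sqrt\Lambda$ and $\bar d>\sqrt\Lambda$ separately gives $\bar d\ge c\Lambda\log(1/\Lambda)$. As $\ell_t\ge c\,d(\pi(t))$, the lower bound follows for every strategy.

By (9), the long-run average of $\mathbb EI$ is at most $C\Lambda\log(1/\Lambda)$. We claim that, when $r<r^*$, there is an integer $T$ such that
$$\mathbb E\int_0^TI\,dt\ge c\,d(\pi) \tag{10}$$
for all small $\Lambda$, all $\pi$ and all strategies that are $\Lambda$-optimal at $\pi$. Summing (5) and (10) over integer starting dates then gives the upper bound.

Suppose the claim fails. Then there are $\Lambda_n\to0$, priors $\pi^n\to\bar\pi$ and $\Lambda_n$-optimal strategies with $\mathbb E\int_0^nI\,dt<d(\pi^n)/n$. We may assume that $i$ is the most likely state and $j$ the second most likely for all $n$. For fixed $T\le n$ and $l\ne i$ with $\pi^n_l>0$, (4) and the Cauchy–Schwarz inequality give
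$$\Big(\mathbb E\int_0^T|p_i(q_t)-p_l(q_t)|\,dt\Big)^2\le\frac{C_T\,d(\pi^n)}{n\,\pi^n_i\pi^n_l}.$$
The right-hand side tends to zero for $l=j$, and for every $l\neq i$ with $\bar\pi_l>0$.

Thus $q_t$ converges in measure, on every bounded interval, to the quantity $\hat q$ at which curves $i$ and $j$ meet. Since no three curves meet, $\bar\pi$ is supported on $\{i,j\}$. By (3), $u_0(\bar\pi)=\bar\pi\cdot R(\hat q)$.

The value is at least the myopic pay-off, so $\hat q=q^m(\bar\pi)$. As $\hat q$ is not a monopoly quantity, the pair is confounded and $\bar\pi$ is its confounding belief. Now (KR1) gives $r\ge r_{ij}\ge r^*$, a contradiction.

PROOF OF (ii): Label the states so that $r\ge r_{12}$, and write $B_\delta=\{\pi\in\Delta:|\pi-b|\le\delta\}$. Appendix B provides $0<\delta<\delta_1$ and $\kappa>0$, with $d\ge c$ on $B_{\delta_1}$, such that for small $\Lambda$:

* **Entry.** If $\pi_1(0)\ge1-\kappa$, then with probability at least $c$ the belief is in $B_\delta$ at some integer date no later than $2/\Lambda$ (Lemma B.1).
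* **Holding.** If $\pi(0)\in B_\delta$, then with probability at least $1/2$ the belief is in $B_{\delta_1}$ at all integer dates up to $t_\Lambda=c/\sqrt\Lambda$ (Lemma B.2).

The rest of the argument works for any holding time $t_\Lambda\le1/\Lambda$. For each integer $n$, the two properties imply
$$c\,t_\Lambda\Pr(\pi_1(n)\ge1-\kappa)\le\sum_{n\le n'\le n+3/\Lambda}\mathbb E\,d(\pi(n')).$$
If instead $\pi_1<1-\kappa$, then $\pi_1\le d(\pi)/\kappa$. Summing over $n<T$ gives
$$\sum_{n<T}\mathbb E\,\pi_1(n)\le C\Big(1+\frac1{\Lambda t_\Lambda}\Big)\sum_{n<T+3/\Lambda}\mathbb E\,d(\pi(n)).$$
Divide by $T$, and use $\mathbb E\,\pi_1(n)\to\tilde\pi_1>0$ and (5). We obtain
$$\underline L\ge c\,\Lambda\,t_\Lambda, \tag{11}$$
which is the assertion. ∎

Adding curves can only lower $r^*$. In fact, the explicit constant in KR's Propositions 4.3 and G.3 gives $r_{ij}\le C(\beta_i-\beta_j)^2$, locally uniformly in the curves. Every neighbourhood of a curve contains an open set of confounded pairs. So if $N$ curves are drawn independently from a density that is positive on an open set, then $r^*\to0$ almost surely as $N\to\infty$. Any given discount rate then falls under case (ii) for all large $N$.

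### 4.2 Losses That Do Not Vanish

Call a confounded pair $i,j$ with intersection $(\hat q,\hat p)$ *non-resonant* if
$$p_l(\hat q)-\hat p\ne-\frac{R_i'(\hat q)\,R_j'(\hat q)}{2\hat p}\qquad\text{for all }l\ne i,j. \tag{12}$$
Given the other parameters, this excludes one value of each $\alpha_l$. So all confounded pairs are non-resonant on an open set of curves of full measure.

**Theorem 4.2** *Fix $G$ and curves in general position whose confounded pairs are non-resonant. There is $r_0$ such that, for each $r\ge r_0$ and every prior, the optimal strategy satisfies*
$$\liminf_{\Lambda\to0}\underline L>0$$
*if some pair is confounded. If no pair is confounded, its loss is of order $\Lambda\log(1/\Lambda)$.*

PROOF: Proposition 3.1 gives the optimal strategy for large $r$. If no pair is confounded, Theorem 4.1(i) applies. Otherwise let the pair 1, 2 be confounded, and take $r_0\ge r_{12}$ as in Lemma B.3. That lemma raises the holding time to $t_\Lambda=c/\Lambda$, so (11) gives $\underline L\ge c$. ∎

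Near $b$, the monopolist can detect every state except the two that he confuses. False alarms about the other states move his quantity away from $\hat q$, and so give him information about states 1 and 2. But a single price signal drives all these revisions. Under (12), there is a linear function of the belief on which false alarms have no first-order effect. He therefore stays near $b$ for a time comparable to the lifetime of a demand curve.

## 5 The Trap

We now turn to permanent confinement. Start from $N$ curves through a common point $(\hat q,\hat p)$, with distinct slopes $\beta_k^0$. Suppose that their marginal revenues at $\hat q$,
$$a_k^0=\hat p-\beta_k^0\hat q,$$
are nonzero and not all of one sign. A myopic agent chooses $\hat q$ on the polytope $\Pi=\{\pi\in\Delta:\pi\cdot a^0=0\}$. Let $G^0$ be a generator, with positive off-diagonal entries, that pushes beliefs across $\Pi$ in one direction:
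$$\pi G^0\cdot a^0>0\qquad\text{for all }\pi\in\Pi. \tag{13}$$
If each switch redraws the state from $\tilde\pi$, this says simply that $q^m(\tilde\pi)>\hat q$.

We break the common intersection by considering the curves
$$p_k(q)=\hat p+\varepsilon\gamma_k-\beta_k(q-\hat q).$$

**Theorem 5.1 (Robust Trap)** *Assume (13) and fix $\bar\gamma>0$. There are positive constants $r_0,\varepsilon_0,C$ and a neighbourhood $O$ of $(\beta^0,G^0)$ such that the following holds for $(\beta,G)\in O$, $0<\varepsilon\le\varepsilon_0$ and $r\ge r_0$.*

*(i) Let $|\gamma|\le\bar\gamma$ and $C\varepsilon^3\le\Lambda\le1$. From every prior, with probability one, the optimal quantities satisfy*
$$q_t\ge\hat q-C\varepsilon\quad\text{for all sufficiently large }t. \tag{14}$$
*They are then bounded away from $q_k^m$ for every state with $a_k^0<0$.*

*(ii) Suppose also that $a_1^0>0>a_k^0$ for all $k\ge2$. For all $\gamma$ in a fixed neighbourhood of $\gamma^0=((\beta_k^0)^2)_k$, the same conclusion holds for every $\Lambda\in(0,1]$.*

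For fixed $\Lambda$, part (i) covers a full neighbourhood of the original model. For fixed $\varepsilon$, part (ii) covers an open set of parameters $(\alpha,\beta,G)$. In that set the intercepts are strictly convex in the slopes, so no three curves meet.

PROOF: *Step 1: the policy.* Put $a_k=\hat p-\beta_k\hat q$. In this proof and in Appendix C we use the affine coordinates $x=\pi\cdot a$ and $y=(\pi_3,\dots,\pi_N)$. Formula (8) becomes
$$q^*-\hat q=\frac{x+\varepsilon f}{g},$$
where
$$f=\pi\cdot\gamma-r^{-1}D^2u[\Gamma\beta,\Gamma\gamma],\qquad g=2\pi\cdot\beta-r^{-1}D^2u[\Gamma\beta,\Gamma\beta].$$
The diffusion coefficient of the optimal belief process is $S=\varepsilon\Gamma\gamma-(q^*-\hat q)\Gamma\beta$.

Let $\rho=\operatorname{Cov}_\pi(\beta,\gamma)/\operatorname{Var}_\pi\beta$. Near $\Pi$, which contains no vertex, both $g$ and $\operatorname{Var}_\pi\beta$ are bounded away from zero. By Proposition 3.1, we can choose $r_0$ so that $f$, $g$ and $\rho$ have as many uniformly bounded derivatives there as the next step requires.

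*Step 2: a surface tangent to the noise.* We look for a surface $x=\varepsilon\psi(y)$. On it, $S=\varepsilon\Theta$ with
$$\Theta=\Gamma\gamma-\frac{\psi+f}{g}\,\Gamma\beta .$$
Since $a\cdot\Theta=-\hat q\,\beta\cdot\Theta$, the vector $S$ is tangent to the surface exactly when
$$\hat q\,\operatorname{Var}_\pi\beta\;\Big(\frac{\psi+f}{g}-\rho\Big)=\varepsilon\,D\psi\cdot\Theta_y. \tag{15}$$
Here $\Theta_y$ is the $y$-component of $\Theta$, and the coefficients are evaluated at $(\varepsilon\psi(y),y)$.

Let $\psi_0(y)$ be the value of $g\rho-f$ at $(0,y)$. Its value at $(\varepsilon\psi,y)$ exceeds this by
$$\varepsilon\psi\int_0^1\partial_x(g\rho-f)(t\varepsilon\psi,y)\,dt.$$
Hence (15) has the form $\psi=\psi_0+\varepsilon F(y,\psi,D\psi)$, with uniform bounds on the derivatives of $F$.

Multiply $\psi_0$ and $F$ by a cut-off function equal to one near the projection of $\Pi$, and extend them periodically. Apply Lemma A.1 to $w=\psi-\psi_0$ with $\Sigma=0$ and $j=4$. For small $\varepsilon$ it gives a solution with
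$$\|\psi\|_{C^4}\le C,\qquad\|\psi-\psi_0\|_{C^2}\le C\varepsilon .$$
Put $z=x-\varepsilon\psi(y)$ and $M=\{\pi\in\Delta:z=0\}$. If $O$ and $\varepsilon_0$ are small, then $M$ is close to $\Pi$. So the cut-off is inactive on $M$, and (15) holds there.

*Step 3: the surface is a barrier.* Write $dz=\mathcal A(\pi)\,dt+\mathcal B(\pi)\,dW$. Both coefficients are Lipschitz. On $M$ we have $\mathcal B=0$ and
$$\mathcal A=\Lambda\,\big(\pi G\cdot a+O(\varepsilon)\big)-\tfrac12\varepsilon^3D^2\psi[\Theta_y,\Theta_y].$$
By (13), the first term is at least $c\Lambda$. So $\mathcal A\ge0$ on $M$ when $\Lambda\ge C\varepsilon^3$. In case (ii), Lemma C.1 shows that $D^2\psi[\Theta_y,\Theta_y]\le0$ on $M$, so $\mathcal A\ge0$ there for every $\Lambda$.

Every $\pi\in\Delta$ is within distance $C|z(\pi)|$ of $M$. Indeed, if $z(\pi)<0$, then $z$ increases at a rate bounded away from zero along the segment to a vertex with $a_k>0$, and it is positive at that vertex. The case $z(\pi)>0$ is symmetric.

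It follows that $|\mathcal B|\le C|z|$ and $\mathcal A\ge-C|z|$ throughout $\Delta$. We can therefore write
$$dz_t=(A_t+\lambda_tz_t)\,dt+\mu_tz_t\,dW_t,$$
with $A_t\ge0$ and $\lambda_t,\mu_t$ bounded. By variation of constants, once $z$ is non-negative it remains so.

*Step 4: the barrier is reached.* By (13), the flow $\pi\mapsto\pi e^{tG^0}$ preserves $\{\pi\cdot a^0\ge0\}$. The invariant distribution of $G^0$ thus lies in this set, and (13) excludes it from $\Pi$. Hence $\tilde\pi\cdot a\ge c$ on $O$.

Now $\mathbb E\,x_t\to\tilde\pi\cdot a$ uniformly in the prior, whereas $x\le C\varepsilon$ on $\{z<0\}$. So there is $T$ such that $\Pr(z_T\ge0)$ is bounded away from zero, uniformly in the prior. By the Markov property and Step 3, almost surely $z_t\ge0$ for all large $t$.

On $\{z\ge0\}$ we have $x\ge-C\varepsilon$, so Step 1 gives (14). If $a_k^0<0$, then $q_k^m\le\hat q-c$ for small $O$ and $\varepsilon_0$. This proves the last assertion of (i). ∎

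For an example, take $\hat q=1$, $\hat p=2$, slopes $(1,3,4)$ and $\gamma=(1,9,16)$. Let each switch redraw the state from $\tilde\pi=(0.7,0.2,0.1)$. For small $\varepsilon$ and large $r$, the monopolist eventually never produces less than $1-C\varepsilon$. Yet thirty per cent of the time the right quantity is close to $5/6$ or $3/4$.

## 6 Conclusion

A common confounding action is needed neither for permanent confinement nor for losses that survive arbitrarily slow change. At high discount rates, the first occurs on open sets of models. The second occurs generically whenever two curves cross between their monopoly quantities. KR's two-curve analysis also governs the general case in a precise sense: the smallest pairwise threshold is where optimal experimentation stops tracking demand at the best possible rate.

The thresholds $r_0$ in Theorems 4.2 and 5.1 are not explicit. For $r^*\le r<r_0$ we have proved only the $\sqrt\Lambda$ lower bound, and we do not know whether the loss vanishes in that range. The proofs of Theorems 4.2 and 5.1 also rely on continuous time and a single price signal. We make no claim about discrete time or additional signals.

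# Appendix

## A An Existence Lemma

**Lemma A.1** *Fix a torus $\mathbb T^n$ and integers $j\ge4$ and $s>\max\{n+4,\ j+n/2\}$. Let $F(\xi,w,p,H)\in\mathbb R$ and $\Sigma(\xi,w,p,H)\in\mathbb R^n$ be defined for $\xi\in\mathbb T^n$ and $|(w,p,H)|\le1$, where $H$ is a symmetric matrix. Suppose that their $C^s$ norms are at most $K$, and that $\partial F/\partial H=\frac12\Sigma\Sigma^\top$.*

*There are $\eta_0,C>0$, depending only on the torus, $j$, $s$ and $K$, such that for $0\le\eta\le\eta_0$ the equation*
$$w=\eta F(\xi,w,Dw,D^2w)$$
*has a solution with $\|w\|_{C^j}\le1$ and $\|w\|_{C^{j-2}}\le C\eta$.*

PROOF: Give the Sobolev space $H^s$ the inner product
$$\langle f,g\rangle=\int fg+\sum_{|\mu|=s}\int\partial^\mu f\,\partial^\mu g.$$
Choose $\theta\in(0,1]$ so that $\|w\|_{H^s}\le\theta$ implies $\|w\|_{C^j}\le1$ and $|(w,Dw,D^2w)|\le1$. Let $w$ be a trigonometric polynomial in this ball, and put $\mathcal F(w)=F(\xi,w,Dw,D^2w)$. We first show that
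$$\langle\mathcal F(w),w\rangle\le C. \tag{A.1}$$

Evaluate $\Sigma$, $F_p$ and $A=\frac12\Sigma\Sigma^\top$ along $w$. They are bounded in $C^2$. For $|\mu|=s$ the chain rule gives, with summation over $k$ and $l$,
$$\partial^\mu\mathcal F=A^{kl}\partial_{kl}\partial^\mu w+\sum_i\mu_i\,(\partial_iA^{kl})\,\partial_{kl}\partial^{\mu-e_i}w+F_p\cdot D\partial^\mu w+\mathcal R_\mu .$$
Each term of $\mathcal R_\mu$ is a bounded function times a product of derivatives of $w$ of order at most $s$. At most one factor has order above $s/2+2$. The others are bounded, because $s>n+4$. Hence $\|\mathcal R_\mu\|_{L^2}\le C$.

Multiply by $\partial^\mu w$, integrate, and sum over $\mu$. Put $E=\sum_{|\mu|=s}\|\Sigma\cdot D\partial^\mu w\|_{L^2}^2$.

* Two integrations by parts show that the first term contributes
$$-\tfrac12E+\tfrac12\sum_\mu\int(\partial_{kl}A^{kl})(\partial^\mu w)^2\le-\tfrac12E+C.$$
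* For any $h$ we have $(\partial_iA^{kl})\partial_{kl}h=(\partial_i\Sigma^k)\,\Sigma\cdot D\partial_kh$. So the second term contributes at most $C\sqrt E$.
* One integration by parts bounds the third contribution by $C$.

Since $-\frac12E+C\sqrt E$ is bounded above, (A.1) follows.

Let $\mathsf P_J$ be the orthogonal projection onto trigonometric polynomials of degree at most $J$. On the sphere of radius $\theta$ in that space,
$$\langle w-\eta\,\mathsf P_J\mathcal F(w),w\rangle\ge\theta^2-\eta C>0$$
for small $\eta$. By Brouwer's theorem, the ball contains a solution of $w_J=\eta\,\mathsf P_J\mathcal F(w_J)$. A subsequence converges in $C^j$, and its limit solves the equation. The equation itself then gives the $C^{j-2}$ bound. ∎

## B Entry and Holding Times

We assume general position and $r\ge r_{12}$, and use the notation of Section 3.1. Strategies are nearly optimal. We write $\mathbb E_n$ for expectation given the price history up to the integer date $n$.

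**Lemma B.1** *For every $\delta>0$ there are $\kappa,c>0$ such that, for small $\Lambda$ and $\pi_1(0)\ge1-\kappa$, the belief is in $B_\delta$ at some integer date no later than $2/\Lambda$ with probability at least $c$.*

PROOF: We first show that the belief leaves $e_1$ along the edge towards $e_2$ with positive probability.

By general position, the numbers $\bar D_k=p_k(q_1^m)-p_1(q_1^m)$, $k\ge2$, are nonzero and distinct. We can therefore fix $\nu\in(\frac12,1)$ with
$$\nu(\bar D_2+\bar D_l)^2<\bar D_2^2+\bar D_l^2\qquad(l\ge3).$$
We have $(q_t-q_1^m)^2\le C(\ell_t+1-\pi_1(t))$. So (5) shows that Lemma 2.1 applies at $(e_1,q_1^m)$ to $\Lambda$-optimal strategies. For priors near $e_1$ and small $\Lambda$, it gives
$$\mathbb E\,\mathcal E_k(1)^\nu\le\theta<1\quad(k\ge2),\qquad\mathbb E\,(\mathcal E_2(1)\mathcal E_l(1))^\nu\le1\quad(l\ge3).$$

Put $\Psi=\sum_{k\ge2}\pi_k^\nu$ and $\Phi=\sum_{l\ge3}(\pi_2\pi_l)^\nu$. There is $\delta_0\in(0,\frac12)$ such that, whenever $\pi_1(n)\ge1-\delta_0$ and $\Lambda$ is small,
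$$\begin{aligned}
\mathbb E_n\Psi(n+1)&\le\theta\,\Psi(n)+C\Lambda^\nu,\\
\mathbb E_n\Phi(n+1)&\le\Phi(n)+C\Lambda^\nu(\Psi(n)+\Lambda^\nu),\\
\mathbb E_n\pi_2(n+1)&\ge\pi_2(n)+c\Lambda .
\end{aligned}\tag{B.1}$$
The first two inequalities follow from (4) and the subadditivity of $t\mapsto t^\nu$. The third follows from $\mathbb E_n\pi(n+1)=\pi(n)e^{\Lambda G}$ and $G_{12}>0$.

Let $\zeta$ be the first time at which $\pi_1\le1-\delta_0$. Put $\tau=\min\{\lceil\zeta\rceil,\lfloor1/\Lambda\rfloor\}$, so that (B.1) holds for $n<\tau$. Take $\kappa\le\delta_0/4$.

Optional stopping in (1) gives $\delta_0\Pr(\zeta\le t)\le\kappa+C\Lambda t$. Hence $\mathbb E\tau\ge c/\Lambda$. The third inequality in (B.1) then gives $\mathbb E\pi_2(\tau)\ge4c_1$ for some $c_1>0$, so
$$\Pr(\pi_2(\tau)\ge2c_1)\ge2c_1 .$$
The process $\log\pi_1$ has bounded volatility and drift bounded below, and $\tau\le\zeta+1$. So there is $c_2>0$ with $\Pr(\pi_1(\tau)<c_2)\le c_1/2$. Neither $c_1$ nor $c_2$ depends on $\kappa$.

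The first inequality in (B.1) gives $\mathbb E[\Psi(n);\,n<\tau]\le C(\theta^n+\Lambda^\nu)$. Summing the second over $n<1/\Lambda$ then gives
$$\mathbb E\,\Phi(\tau)\le C\,(\kappa^{2\nu}+\Lambda^{2\nu-1}).$$
This tends to zero with $\kappa$ and $\Lambda$. Given any $y_0>0$, Markov's inequality therefore shows that, for small $\kappa$ and $\Lambda$,
$$\Pr\big(2c_1\le\pi_2(\tau)\le1-c_2,\ \ y(\tau)\le y_0\big)\ge c_1. \tag{B.2}$$

It remains to follow the edge. Started at $x$, the process $X$ converges to $\hat x$ with probability $\min\{x/\hat x,\,(1-x)/(1-\hat x)\}$. The quantity
$$\mathbb E(X_\infty-X_T)^2=\mathbb EX_\infty^2-\mathbb EX_T^2$$
is continuous in $x$ and decreases to zero. By Dini's theorem the convergence is uniform.

Take a Lipschitz function $g:\Delta\to[0,1]$ supported in $B_\delta$ with $g(b)=1$. There are then an integer $T$ and $c_3>0$ such that $\mathbb Eg(X_T)\ge2c_3$ for all $x\in[2c_1,1-c_2]$. Choose $y_0$ and $\Lambda$ so small that the error in Lemma 3.1 is at most $c_3$. By (B.2), $\Pr(\pi(\tau+T)\in B_\delta)\ge c_1c_3$. Finally, $\tau+T\le2/\Lambda$ for small $\Lambda$. ∎

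**Lemma B.2** *For every sufficiently small $\delta_1>0$ there are $\delta,c>0$ such that, for small $\Lambda$ and $\pi(0)\in B_\delta$, the belief is in $B_{\delta_1}$ at all integer dates up to $c/\sqrt\Lambda$ with probability at least $1/2$.*

PROOF: By the second claim of Lemma 3.1, Lemma 2.1 applies at $(b,\hat q)$. For $l\ge3$ we have $\bar D_l=p_l(\hat q)-\hat p\ne0$. So for $\pi(n)\in B_{\delta_1}$ and small $\Lambda$, (4) gives
$$\mathbb E_n\sqrt{\pi_l(n+1)}\le\theta\sqrt{\pi_l(n)}+C\sqrt\Lambda,\qquad\theta<1 .$$
Since $|X-\hat x|$ is a martingale, Lemma 3.1 also gives
$$\mathbb E_n|\pi_2(n+1)-\hat x|\le|\pi_2(n)-\hat x|+C\sqrt{y(n)+\Lambda}.$$
Put $V=|\pi_2-\hat x|+K\sum_{l\ge3}\sqrt{\pi_l}$. For a large constant $K\ge1$, these inequalities imply $\mathbb E_nV(n+1)\le V(n)+C\sqrt\Lambda$ on $B_{\delta_1}$.

We have $\frac12|\pi-b|\le V\le C|\pi-b|^{1/2}$. By optional stopping, the probability of being outside $B_{\delta_1}$ at some integer date up to $t$ is at most $C(\sqrt\delta+t\sqrt\Lambda)/\delta_1$. ∎

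**Lemma B.3** *Suppose that the pair 1, 2 is non-resonant and that $r$ is sufficiently large. For the optimal strategy, Lemma B.2 holds with $c/\Lambda$ in place of $c/\sqrt\Lambda$.*

PROOF: Write $S(\pi)=S(\pi,q^*(\pi))$. By Proposition 3.1, it is bounded in $C^2$ uniformly in $\Lambda$. At $b$ we have $\Gamma\alpha=\hat q\,\Gamma\beta$ and $b\cdot\alpha=2\hat q\,b\cdot\beta$. So (8) gives $q^*(b)=\hat q$ and $S(b)=0$ for every $\Lambda$.

Use the coordinates $\pi_2-\hat x,\pi_3,\dots,\pi_N$. Taylor's formula gives
$$S_l=\pi_l\,\big(\bar D_l+O(|\pi-b|)\big)\quad(l\ge3),$$
$$S_2=\lambda(\pi_2-\hat x)+\sum_{l\ge3}\lambda_l\pi_l+O(|\pi-b|^2),$$
where $\bar D_l=p_l(\hat q)-\hat p\ne0$ and the coefficients $\lambda,\lambda_l$ are bounded.

On the edge, $S_2=\pi_1\pi_2(\beta_1-\beta_2)(q^*-\hat q)$. Since $b\cdot\beta=\hat p/\hat q$, the derivative of $q^m$ along the edge at $b$ is $(\beta_1-\beta_2)\hat q^2/(2\hat p)$. By (8), uniformly in $\Lambda$,
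$$\lambda=\frac{\hat x(1-\hat x)(\beta_2-\beta_1)^2\hat q^2}{2\hat p}+O(1/r)=-\frac{R_1'(\hat q)R_2'(\hat q)}{2\hat p}+O(1/r).$$
For large $r$, (12) therefore keeps $\lambda$ bounded away from each $\bar D_l$. Define
$$\xi=\pi_2-\hat x+\sum_{l\ge3}\frac{\lambda_l}{\lambda-\bar D_l}\,\pi_l .$$
The drift of $\xi$ is $O(\Lambda)$. Its volatility is $\lambda\xi+O(|\pi-b|^2)$, which is $O(|\xi|+y^2)$.

Consider the vector $\Xi=(\xi,\,y^2,\,\Lambda)\in\mathbb R^3$ and its Euclidean norm $\|\Xi\|$. The drift of $\Xi$ is $O(y^2+\Lambda)$. Its volatility $\omega=(\omega_1,\omega_2,0)$ satisfies $|\omega_1|\le C(|\xi|+y^2)$ and $|\omega_2|\le Cy^2$. Hence
$$\|\Xi\times\omega\|\le|\xi\omega_2-y^2\omega_1|+\Lambda\|\omega\|\le C(y^2+\Lambda)\|\Xi\| .$$
The second-order term in Itô's formula for $\|\Xi\|$ is $\|\Xi\times\omega\|^2/(2\|\Xi\|^3)$. So the drift of $\|\Xi\|$ is at most $C(y^2+\Lambda)$.

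On $B_{\delta_1}$ with $\delta_1$ small, the drift of $\pi_l-\pi_l^2$ is at most $C\Lambda-\bar D_l^2\pi_l^2/4$. For a large constant $K$, the function
$$V=\|\Xi\|+K\sum_{l\ge3}(\pi_l-\pi_l^2)$$
therefore has drift at most $C\Lambda$ on $B_{\delta_1}$. It also satisfies $c|\pi-b|\le V\le C|\pi-b|+\Lambda$ there. By optional stopping, the probability of leaving $B_{\delta_1}$ by time $t$ is at most $C(\delta+\Lambda+\Lambda t)/\delta_1$. ∎

## C The Curvature of the Barrier

**Lemma C.1** *In case (ii) of Theorem 5.1, $D^2\psi[\Theta_y,\Theta_y]\le0$ on $M$, provided that $(\beta,\gamma,\varepsilon,1/r)$ is sufficiently close to $(\beta^0,\gamma^0,0,0)$.*

PROOF: We first compute at the limit point, writing $\beta$ for $\beta^0$, so that $\gamma_k=\beta_k^2$. Let $E$ denote the mean under $\pi$.

On $\Pi$ the mean slope is the constant $\bar\beta=\hat p/\hat q$. Put $\tilde\beta=\beta-\bar\beta$, so that $\tilde\beta_1<0<\tilde\beta_k$ for $k\ge2$. Then
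$$\rho=\frac{E[\tilde\beta\gamma]}{E[\tilde\beta^2]}$$
is a ratio of linear functions of $\pi$. The regression residual $h=\gamma-E\gamma-\rho\tilde\beta$ satisfies $Eh=E[\tilde\beta h]=0$. Since $\gamma=\beta^2$, it also satisfies $E[\tilde\beta^2h]=E[\gamma h]=E[h^2]$.

The limits of $\psi$ and $\Theta$ are
$$\bar\psi=2\bar\beta\rho-E\gamma,\qquad\bar\Theta=(\pi_kh_k)_k,$$
and $\bar\Theta$ is tangent to the hyperplane containing $\Pi$. In the direction $\bar\Theta$, the derivative of $\rho$ is $E[\tilde\beta h^2]/E[\tilde\beta^2]$, and the derivative of its denominator is $E[h^2]$. Therefore
$$D^2\bar\psi[\bar\Theta_y,\bar\Theta_y]=-4\bar\beta\,\frac{E[\tilde\beta h^2]\;E[h^2]}{E[\tilde\beta^2]^2}.$$
Using $E\tilde\beta=E[\tilde\beta h]=Eh=0$, we have
$$E[\tilde\beta h^2]=\sum_{k\ge2}\pi_k\tilde\beta_k(h_k-h_1)^2,\qquad E[h^2]\ge\pi_1\sum_{k\ge2}\pi_k(h_k-h_1)^2 .$$

Now $h_k-h_1=(\beta_k-\beta_1)(\beta_k+\beta_1-\rho)$. As the slopes are distinct, $|h_k-h_1|\ge c$ for all but at most one $k\ge2$. Moreover, $\pi_1\ge c$ on $\Pi$. So both expressions are at least $c$ times the second largest of $\pi_2,\dots,\pi_N$.

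Let $\delta(\pi)$ be the distance from $\pi$ to the nearest point at which $\Pi$ meets an edge $[e_1,e_k]$. On $\Pi$, it is at most $C$ times that second largest coordinate. Thus
$$D^2\bar\psi[\bar\Theta_y,\bar\Theta_y]\le-c\,\delta^2\quad\text{on }\Pi. \tag{C.1}$$

We now perturb. Let $o(1)$ denote terms that vanish uniformly as $(\beta,\gamma,\varepsilon,1/r)$ approaches the limit point.

Every segment from $e_1$ to the opposite face meets each of $\Pi$ and $M$ exactly once, transversally. Projection along these segments defines a bijection $\iota:\Pi\to M$. By the implicit function theorem, $\iota$ differs from the identity by $o(1)$ in $C^1$.

By (15), $\Theta=\Gamma\gamma-\rho\,\Gamma\beta+O(\varepsilon)$ in $C^1(M)$. Hence $\Theta\circ\iota-\bar\Theta=o(1)$ in $C^1(\Pi)$. Proposition 3.1 and Step 2 of the proof of Theorem 5.1 give $\psi-\bar\psi=o(1)$ in $C^2$ near the projection of $\Pi$.

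Where $M$ meets an edge $[e_1,e_k]$, the vector $\Theta$ is tangent both to $M$ and to the edge, so it vanishes. The same holds for $\bar\Theta$ on $\Pi$. Since $\Pi$ is convex, it follows that
$$|\bar\Theta|\le C\delta,\qquad|\Theta\circ\iota-\bar\Theta|\le o(1)\,\delta .$$
Combining these bounds with (C.1), we obtain
$$D^2\psi[\Theta_y,\Theta_y]\big|_{\iota(\pi)}\le-(c-o(1))\,\delta(\pi)^2\le0 .\qquad∎$$

## References

AGHION, P., P. BOLTON, C. HARRIS, and B. JULLIEN (1991): "Optimal Learning by Experimentation," *Review of Economic Studies*, 58, 621–654.

CONFORTOLA, F., and M. FUHRMAN (2026): "Partially Observed Controlled Markov Chains and Optimal Control of the Wonham Filter," arXiv:2602.16392.

EASLEY, D., and N.M. KIEFER (1988): "Controlling a Stochastic Process with Unknown Parameters," *Econometrica*, 56, 1045–1064.

FENICHEL, N. (1971): "Persistence and Smoothness of Invariant Manifolds for Flows," *Indiana University Mathematics Journal*, 21, 193–226.

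KAJI, T., M. KANDORI, and Y. YAMAMOTO (2026): "Persistent Misperception with Correctly Specified Models, Part II: Rational Under-learning," arXiv:2611.39027.

KATO, T. (1984): "Locally Coercive Nonlinear Equations, with Applications to Some Periodic Solutions," *Duke Mathematical Journal*, 51, 923–936.

KELLER, G., and S. RADY (1997): "Optimal Experimentation in a Changing Environment," Research Paper No. 1443, Graduate School of Business, Stanford University. Published in *Review of Economic Studies*, 66 (1999), 475–507.

KHASMINSKII, R., and O. ZEITOUNI (1996): "Asymptotic Filtering for Finite State Markov Chains," *Stochastic Processes and their Applications*, 63, 1–10.

LIPTSER, R.S., and A.N. SHIRYAYEV (1977): *Statistics of Random Processes I*. New York: Springer-Verlag.

LOERTSCHER, S., and A. MCLENNAN (2012): "Some People Never Learn, Rationally," working paper, University of Melbourne and University of Queensland.

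MCLENNAN, A. (1984): "Price Dispersion and Incomplete Learning in the Long Run," *Journal of Economic Dynamics and Control*, 7, 331–347.

MOSER, J. (1966): "A Rapidly Convergent Iteration Method and Non-linear Partial Differential Equations I," *Annali della Scuola Normale Superiore di Pisa*, 20, 265–315.

OLEINIK, O.A., and E.V. RADKEVIČ (1973): *Second Order Equations with Nonnegative Characteristic Form*. New York: Plenum Press.

ROTHSCHILD, M. (1974): "A Two-Armed Bandit Theory of Market Pricing," *Journal of Economic Theory*, 9, 185–202.

RUSTICHINI, A., and A. WOLINSKY (1995): "Learning about Variable Demand in the Long Run," *Journal of Economic Dynamics and Control*, 19, 1283–1292.

SACKER, R.J. (1965): "A New Approach to the Perturbation Theory of Invariant Surfaces," *Communications on Pure and Applied Mathematics*, 18, 717–732.
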